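# Short Proofs for Maximizing a Monotone Submodular Function Subject to a b-Matching Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujii (2015) gave two algorithms for maximizing a nonnegative monotone submodular function over the $b$-matchings of a simple graph with $n$ vertices and $m$ edges. With unit-cost oracles, the find walk algorithm achieves ratio $1/4$ in $\mathrm{O}(bm)$ time, and the randomized local search achieves expected ratio $2/5-\epsilon$ in expected time $\mathrm{O}(b^3mn\log\frac1\epsilon)$.

We give short, self-contained proofs of both theorems, for the same algorithms. Our main point is that the analysis of the local search needs no decomposition into alternating paths and cycles. Once each vertex is replaced by $b$ copies, the algorithm samples a uniformly random copy, and a single rule assigns a feasible exchange to every outcome.

## 1 Introduction

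Maximizing a monotone submodular function over the $b$-matchings of a graph generalizes maximum weight matching, and it models the recommendation of links in social networks [3]. The greedy algorithm [8] has approximation ratio $1/3$. The slower local search of Feldman, Naor, Schwartz, Ward [6] has ratio $1/(2+\frac1k+\epsilon)$ for any positive integer $k$ and any $\epsilon>0$.

Fujii [9] obtained two faster algorithms by extending methods for linear objectives [4, 14, 15]. On simple graphs with unit-cost oracles, the find walk algorithm has ratio $1/4$ and takes $\mathrm{O}(bm)$ time. The randomized local search has ratio $2/5-\epsilon$ and takes $\mathrm{O}(b^3mn\log\frac1\epsilon)$ time, both in expectation. The latter corresponds to $k=2$. According to [7], the journal version [10] extends it to all $k$. We have not seen the text of [10], and our statements and comparisons refer to [9].

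The analysis of the local search in [9] has several stages. It partitions the symmetric difference of the current and optimal solutions into alternating paths and cycles, with a prescribed number of ends at each vertex. It extracts a multiset of short exchanges, with separate rules for paths, ends of paths, 4-cycles and longer cycles. It then charges these exchanges to edges and vertices under two capacity conditions, counts their overlaps, and applies two inequalities of Lee, Sviridenko, Vondrák [13].

Bruggmann, Zenklusen [1] and Fujii [11] later gave general frameworks that isolate the role of the objective function in local search. These still require a suitable family of exchanges to be constructed, and they analyze steps that search the whole neighborhood.

We reprove both theorems of [9]. For the local search, we replace each vertex by $b$ copies, so that the current solution becomes a matching. We call its connected components *cells*. The exchange at a cell inserts the missing optimal edges that meet the cell and deletes the edges in their way. This exchange is feasible by construction, and the algorithm examines it whenever it samples that cell. The decomposition, the separate rules and the charging map are therefore unnecessary. For the find walk algorithm, an average at each vertex replaces the map that [9] builds during the execution. Both proofs use submodularity only through one linear lower bound, which we prove in Section 2.

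The ingredients have earlier sources. The linear lower bound is the greedy vector of Edmonds [5]. Marginal values serve as weights in Ward [16] and Chakrabarti, Kale [2], and the Lovász extension plays the same role in [1]. Copying vertices is a classical device, which Ghaffari, Grunau, Mitrović [12] use to transfer augmenting paths from matchings to $b$-matchings. It also encodes the pairing of edges at each vertex that makes $b$-matchings a 2-exchange system [6]. The final count, two insertions against three deletions, is the one underlying [9, 14, 15]. Our contribution is to read this count directly from the random choice of the algorithm.

## 2 Preliminaries

### 2.1 Monotone Submodular Functions

Let $E$ be a finite set and $f:2^E\to\mathbb{R}_{\ge0}$. Write $f_A(e)=f(A\cup\{e\})-f(A)$. Throughout, $f$ is *monotone* and *submodular*, that is,
$$f_A(e)\ge f_B(e)\ge0\qquad\text{for all }A\subseteq B\subseteq E\text{ and }e\in E\setminus B.$$
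We assume $f(\emptyset)=0$. Subtracting $f(\emptyset)$ changes neither algorithm, and adding it back preserves any approximation ratio. For a weight function $w$, write $w(X)=\sum_{e\in X}w(e)$.

**Lemma 2.1.** (Edmonds [5]) Let $S,T\subseteq E$ be disjoint, and order $S\cup T$ so that the elements of $S$ come first. Let $B_e$ be the set of elements preceding $e$, and put $w(e)=f_{B_e}(e)\ge0$. Then
$$w(S)=f(S),\qquad w(T)=f(S\cup T)-f(S),\qquad w(X)\le f(X)\quad\text{for all }X\subseteq S\cup T.$$

*Proof.* The two equalities are telescoping sums. By telescoping and submodularity, $f(X)=\sum_{e\in X}f_{X\cap B_e}(e)\ge\sum_{e\in X}f_{B_e}(e)=w(X)$. □

### 2.2 b-matching Constraints

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m\ge1$ edges, and let $b$ be a positive integer. Simplicity is implicit in [9], whose running time analysis bounds degrees by $n$. For $X\subseteq E$, let $X_u$ be the set of edges of $X$ at the vertex $u$, and let $\delta_X(u)=|X_u|$. The set $X$ is a *$b$-matching*, or *feasible*, if $\delta_X(u)\le b$ for every $u$. As in [9], evaluating $f$ or testing feasibility takes $\mathrm{O}(1)$ time.

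Fix a $b$-matching $S^*$ that maximizes $f$. We always apply Lemma 2.1 with $T=S^*\setminus S$. Then $T$ is a $b$-matching, and monotonicity gives
$$w(S)=f(S),\qquad w(T)\ge f(S^*)-f(S).\tag{1}$$
The weights $w$ are used only in the analysis.

## 3 The Find Walk Algorithm

This algorithm is Fujii's submodular version [9] of the path growing method of Drake, Hougardy [4] and Mestre [14]. It grows walks greedily, visits each vertex at most $b$ times, and keeps every second edge. Below, $F$ is the set of edges still available and $c(u)$ is the number of visits left at $u$. As in the analysis in [9], marginal values are taken with respect to all edges selected so far.

**Algorithm 1** Find Walk Algorithm

```
1: S := ∅, F := E, and c(u) := b for each non-isolated vertex u.
2: while F ≠ ∅ do
3:     call FindWalk(u) for any u with F_u ≠ ∅.
4: S_1 := the 1st, 3rd, 5th, ... selected edges, and S_2 := S \ S_1.
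5: return whichever of S_1, S_2 has the larger value of f.
```

**Algorithm 2** FindWalk(u)

```
1: c(u) := c(u) − 1.
2: if F_u = ∅ then return.
3: select e = (u,v) in F_u maximizing f_S(e), and move it from F to S.
4: if c(u) = 0 then discard all edges of F_u from F.
5: call FindWalk(v).
```

**Theorem 3.1.** ([9, Theorem 3.1]) Algorithm 1 outputs a $b$-matching of value at least $\frac14f(S^*)$ and takes $\mathrm{O}(bm)$ time.

*Proof.* The $b$-th call at a vertex $u$ leaves no available edge at $u$, so there are at most $b$ calls at $u$. Each selected edge at $u$ either leads into such a call or is selected by one. A call accounts for at most two edges in this way, and these are selected consecutively. Hence $S_1$ and $S_2$ are feasible.

Apply Lemma 2.1 to the final set $S$, in order of selection, and to $T=S^*\setminus S$. Let $W_u$ be the total weight of the edges selected by calls at $u$, so that $\sum_uW_u=w(S)$.

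Each $t\in T$ is discarded in the $b$-th call at one of its endpoints $u$. It was available in all $b$ calls at $u$, so each of them selected an edge $e$ with
$$w(e)=f_{B_e}(e)\ge f_{B_e}(t)\ge w(t).$$
Thus $w(t)\le W_u/b$. At most $b$ edges of $T$ are discarded at $u$, so $w(T)\le\sum_u W_u=w(S)$. By (1) and Lemma 2.1,
$$f(S^*)\le w(S)+w(T)\le2w(S_1)+2w(S_2)\le4\max\{f(S_1),f(S_2)\}.$$

A call at $u$ takes $\mathrm{O}(\delta_E(u))$ time, excluding its recursive call, and one scan of the edge list supplies all starting vertices. The total time is $\mathrm{O}(b\sum_u\delta_E(u))=\mathrm{O}(bm)$. □

## 4 The Randomized Local Search

This algorithm is Fujii's submodular version [9] of the method of Pettie, Sanders [15] and Mestre [14]. It modifies a $b$-matching $S$ by two kinds of exchanges, which come from [14].

- An *arm out of $u$* consists of an edge $(u,x)\in E\setminus S$ and at most one edge $(x,y)\in S$.
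- A *piece about $e=(u,v)\in S$* is the union of $\{e\}$, at most one arm out of $u$, and at most one arm out of $v$. The two arms may meet, as they do in an alternating 4-cycle.

An exchange $P$ is *feasible* if $S\triangle P$ is a $b$-matching, and its *benefit* is $f(S\triangle P)-f(S)$. To *improve $S$* with a family of exchanges means to apply a feasible member of largest benefit, provided that one of positive benefit exists. Otherwise $S$ is unchanged.

**Algorithm 3** Randomized Local Search

```
1: S := ∅.
2: repeat N := ⌈(bn/5) ln(1/ε)⌉ times
3:     draw u uniformly from V.
4:     with probability δ_S(u)/b:
5:         draw e uniformly from S_u; improve S with the pieces about e.
6:     otherwise:
7:         improve S with the arms out of u.
8: return S.
```

The proof applies to any feasible initial set. In particular, it covers the greedy initialization also mentioned in [9], whose cost $\mathrm{O}(bmn)$ is within the time bound. We take $0<\epsilon<2/5$, since the guarantee is vacuous for larger $\epsilon$.

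**Theorem 4.1.** ([9, Theorem 4.1]) Algorithm 3 outputs a $b$-matching of expected value at least $(\frac25-\epsilon)f(S^*)$ and takes $\mathrm{O}(b^3mn\log\frac1\epsilon)$ expected time.

*Proof.* Fix the solution $S$ at the start of an iteration. Put $T=S^*\setminus S$ and take $w$ from Lemma 2.1.

Replace each vertex $u$ by $b$ copies. Attach the edges of $S_u$ to distinct copies of $u$ in any way, and do the same for $T_u$. Now $S$ and $T$ are two matchings on the $bn$ copies. Partition the copies into *cells*: the two ends of an edge of $S$ form one cell, and each remaining copy forms a cell by itself. Since $G$ is simple and $S\cap T=\emptyset$, every edge of $T$ joins two different cells.

Given $u$, the algorithm chooses each edge of $S_u$ with probability $1/b$. Its random choice therefore amounts to drawing one of the $bn$ copies uniformly. If the copy is an end of $e\in S$, it searches the pieces about $e$. Otherwise it searches the arms out of the corresponding vertex. Let $g(C)\ge0$ be the resulting increase of $f$ when the copy lies in the cell $C$.

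For each cell $C$, obtain $S^C$ from $S$ by the following rule:

> Insert the edges of $T$ that meet $C$, and delete the edges of $S$ that share a copy with an inserted edge.

The set $S^C$ is a matching on the copies, and hence a $b$-matching in $G$. Each inserted edge forms an arm together with the edge of $S$, if any, at its end outside $C$, and at most one edge is inserted at each copy in $C$. Apart from these arms, the only possible change is the deletion of the edge of $S$ inside $C$, if there is one. So $S\triangle S^C$ is either empty or one of the exchanges searched at $C$. By Lemma 2.1,
$$g(C)\ge f(S^C)-f(S)\ge w(S^C)-w(S).$$

An edge of $T$ is inserted for exactly two cells, namely those that it joins. An edge of $S$ is deleted for at most three cells, namely its own cell and the at most two cells joined to that one by $T$. Each cell is drawn with probability at least $1/(bn)$, and both $g$ and $w$ are nonnegative. Summing over the cells and using (1), we get
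$$\mathbb{E}[\text{increase of }f\mid S]\ \ge\ \frac1{bn}\sum_Cg(C)\ \ge\ \frac{2w(T)-3w(S)}{bn}\ \ge\ \frac{2f(S^*)-5f(S)}{bn}.\tag{2}$$

Let $d_i$ be the expectation of $\frac25f(S^*)-f(S)$ after $i$ iterations. This sequence is nonincreasing, and (2) gives $d_{i+1}\le(1-\frac5{bn})d_i$. If $d_N\le0$, the ratio is proved. Otherwise all of $d_0,\dots,d_N$ are positive, so $d_{i+1}\le\mathrm{e}^{-5/(bn)}d_i$ for $i<N$, and
$$d_N\le\mathrm{e}^{-5N/(bn)}d_0\le\epsilon f(S^*).$$

It remains to bound the time. There are at most $(b+1)\delta_E(u)$ arms out of any vertex $u$. Since all degrees are less than $n$, there are $\mathrm{O}(b^2n\,\delta_E(u))$ pieces about an edge of $S_u$. If we maintain the lists $S_x$ for $x\in V$, an iteration that draws $u$ takes $\mathrm{O}(1+b^2n\,\delta_E(u))$ time. The mean of $\delta_E(u)$ is $2m/n$, so each iteration takes $\mathrm{O}(b^2m)$ expected time. Multiplying by $N=\mathrm{O}(bn\log\frac1\epsilon)$ gives the bound. □

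## 5 Conclusion

We have reproved both theorems of [9] with their original ratios and running times. One linear lower bound reduces each analysis to a comparison of weights. For the find walk algorithm, this comparison is an average over the visits to a vertex. For the randomized local search, it is a sum of one exchange per cell. We have not treated the longer exchanges that correspond to $k>2$.

## References

[1] S. Bruggmann and R. Zenklusen, Submodular maximization through the lens of linear programming, arXiv:1711.11316, 2017.

[2] A. Chakrabarti and S. Kale, Submodular maximization meets streaming: matchings, matroids, and more, arXiv:1309.2038, 2013.

[3] V. Chaoji, S. Ranu, R. Rastogi, and R. Bhatt, Recommendations to boost content spread in social networks, *Proceedings of the 21st International World Wide Web Conference*, pp. 529–538, 2012.

[4] D. E. Drake and S. Hougardy, A simple approximation algorithm for the weighted matching problem, *Information Processing Letters*, 85(4), pp. 211–213, 2003.

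[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications*, Gordon and Breach, pp. 69–87, 1970.

[6] M. Feldman, J. Naor, R. Schwartz, and J. Ward, Improved approximations for k-exchange systems, *Proceedings of the 19th Annual European Symposium on Algorithms*, pp. 784–798, 2011.

[7] S M Ferdous, A. Pothen, A. Khan, A. Panyala, and M. Halappanavar, A parallel approximation algorithm for maximizing submodular b-matching, arXiv:2107.05793, 2021.

[8] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, An analysis of approximations for maximizing submodular set functions II, *Mathematical Programming Studies*, 8, pp. 73–87, 1978.

[9] K. Fujii, Faster approximation algorithms for maximizing a monotone submodular function subject to a b-matching constraint, Technical Report METR 2015–12, The University of Tokyo, 2015.

[10] K. Fujii, Faster approximation algorithms for maximizing a monotone submodular function subject to a b-matching constraint, *Information Processing Letters*, 116, 2016.

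[11] K. Fujii, Approximation guarantees of local search algorithms via localizability of set functions, *Proceedings of the 37th International Conference on Machine Learning*, 2020. arXiv:2006.01400.

[12] M. Ghaffari, C. Grunau, and S. Mitrović, Massively parallel algorithms for b-matching, arXiv:2211.07796, 2022.

[13] J. Lee, M. Sviridenko, and J. Vondrák, Submodular maximization over multiple matroids via generalized exchange properties, *Mathematics of Operations Research*, 35, pp. 795–806, 2010.

[14] J. Mestre, Greedy in approximation algorithms, *Proceedings of the 14th Annual European Symposium on Algorithms*, pp. 528–539, 2006.

[15] S. Pettie and P. Sanders, A simpler linear time $2/3-\epsilon$ approximation for maximum weight matching, *Information Processing Letters*, 91(6), pp. 271–276, 2004.

[16] J. Ward, A $(k+3)/2$-approximation algorithm for monotone submodular maximization over a k-exchange system, arXiv:1108.4983, 2011.
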